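# Nearly Efficient Metadeliberation Auctions When Deliberation Can Bring Bad News

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the sale of one item to bidders who can study it, one costly step at a time, and whose valuations may rise or fall as they do. Cavallo and Parkes (2008) gave an efficient auction for valuations that only rise, and left the general case open. We treat that case. Each bidder deliberates according to an arbitrary finite Markov chain, either with discounting or, for absorbing chains, without it. Let $G$ be the expected value of the allocation under an optimal policy, before deliberation costs are subtracted. We prove that welfare within $\varepsilon G$ of the optimum is attained by passing a message of constant size around the bidders a constant number of times. For fixed $\varepsilon$, such a protocol can be computed in polynomial time. We then give a prior-free randomized auction with the same guarantee and expected polynomial running time. Honest reporting and obedient deliberation form an exact equilibrium, provided that a bidder observes neither its rivals' findings nor the time they use. The auction is individually rational and runs no deficit, both in expectation. The constants depend only on $\varepsilon$, but they are very large.

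## Introduction

Suppose that several firms want the same drilling lease. Each can commission a series of surveys, and any survey may show that the lease is worth more than the firm thought, or less. A firm can also take the lease with its surveys unfinished. The seller would like to coordinate this research and award the lease so as to maximize value net of research costs. It does not know the firms' models, and it cannot see what they do or learn.

Cavallo and Parkes (2008) call this *multi-agent metadeliberation*. They solve it when research can only raise a valuation. In that case a firm's choice between further research and taking the item can be made without reference to its rivals. The problem becomes a multi-armed bandit, and dynamic-VCG payments (Bergemann & Välimäki 2010) implement the Gittins index policy. They close by asking about agents who *learn* their values, and about patient agents.

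Learning defeats both halves of their solution. Optimal coordination becomes NP-hard even when each agent has a single survey (Fu, Li, & Liu 2023), and VCG payments generally fail to make an approximate policy truthful. We address both difficulties. Write $\mathrm{OPT}$ for the optimal welfare and $G$ for the gross value delivered by an optimal policy. For every fixed $\varepsilon>0$ we prove three results.

1. **Constant-size messages suffice.** Welfare $\mathrm{OPT}-\varepsilon G$ is attained by a *relay*, in which the agents pass one of $K$ possible messages around a ring at most $K$ times. The constant $K$ is independent of the number of agents, their chains and the discount factor (Theorem 1).
2. **A good relay can be computed in polynomial time** (Theorem 2).
3. **The same welfare can be obtained in an exact equilibrium**, with private models, private findings and hidden actions. This requires that an agent cannot watch its rivals or tell how much time they have used (Theorem 3).

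The guarantee is a $(1-\varepsilon)$-approximation when delay is the only cost of deliberation. After rescaling $\varepsilon$, it is one whenever costs consume at most a fixed fraction of $G$, say 99%. On every instance we also obtain $(1-1/e-\varepsilon)\mathrm{OPT}$. We do not prove $(1-\varepsilon)\mathrm{OPT}$ when costs consume almost all of the value.

**Related work.** The planner's problem is a family of stoppable bandits (Glazebrook 1979). It includes finite-state versions of Bayesian sequential selection (Chick & Gans 2009; Chick & Frazier 2012) and of selecting computations about independent alternatives (Hay et al. 2012).

With one deliberation step per agent it includes Pandora's problem with nonobligatory inspection (Doval 2018). That problem has $(1-\varepsilon)$-approximation schemes (Fu, Li, & Liu 2023; Beyhaghi & Cai 2023), recently extended to several items (Beyhaghi, Han, & Luqman 2026). These schemes rely on each box being visited once.

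For general multi-step deliberation, the best guarantees we know of are constant factors. Bowers, Lindgren, and Waggoner (2025) obtain $1/2-\varepsilon$, with posted prices computed from known models. Chawla, Christou, and Dang (2025) obtain $1-1/e$ without incentives. Both allow matroid constraints and a choice among several experiments in each state, which we do not. Kleinberg, Waggoner, and Weyl (2016) coordinate inspection by a descending price, and Blumrosen, Nisan, and Segal (2007) study short messages when bidders already know their values.

We borrow several tools. Grouping low-probability steps and approximating them by Poisson variables comes from Bhalgat, Goel, and Khanna (2011), Li and Yuan (2013), and Fu, Li, and Xu (2018). Isolation by random weights (Mulmuley, Vazirani, & Vazirani 1987) is related to the perturbation method of Dughmi and Roughgarden (2014). Vöcking (2012) lets each bidder solve its own perturbed problem and relies on the answers agreeing. Dobzinski and Dughmi (2009) merge bidders into composite ones. Dughmi et al. (2017) use Bernoulli factories to make Bayesian incentives exact.

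## The setting

There are $n$ agents and one item. The *type* of agent $i$ is a finite Markov chain with an initial state, values $v_i(s)\ge0$ and costs $c_i(s)\ge0$, all given explicitly as rationals. Deliberating in state $s$ costs $c_i(s)$ and moves the chain one step. Receiving the item in state $s$ yields $v_i(s)$ and ends the process. Some states may be *terminal*, meaning that deliberation is impossible there.

The common discount factor is a rational $\gamma\in(0,1]$. If $\gamma=1$, we require each chain to reach a terminal state almost surely from every state. Nothing is assumed about how values change.

**Assumption 1.** *The chains are independent. One agent deliberates at a time, and only when the center gives it the floor.*

A *policy* sees all states. At each step it has an agent deliberate, allocates the item, or cancels the sale. Its welfare is its expected discounted value minus its expected discounted cost. Fix an optimal policy $\pi^*$, with welfare $\mathrm{OPT}$ and expected discounted value $G$. Then
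$$\mathrm{OPT}\le G\le\max_{i,s}v_i(s),$$
and the expected discounted cost of $\pi^*$ is at most $G$. Let $g_i$ be the optimal welfare when agent $i$ is alone.

**Example 1.** Let $\gamma=1$. An agent's value is 0 or 10 with equal probability, and it can learn which at cost 1. Alone, it should take the item at once. Against a rival with known value 5, it should deliberate, which raises welfare from 5 to 6.5. Thus the pruning step of Cavallo and Parkes deletes the optimal action.

**Definition 1 (Relay).** *In the $K$-relay, a baton bearing a symbol from $[K]=\{1,\dots,K\}$ visits agents $1,\dots,n$ in cyclic order, starting with symbol 1. The holder deliberates as long as it wishes. It then takes the item, cancels the sale, or passes on the baton with a symbol of its choice. The sale is cancelled after $K$ laps. A strategy may depend only on the agent's own history and private coins.*

A strategy profile for the $K$-relay is also one for any larger $K$.

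### Background: Strategies in sequence form

We use the sequence form of Koller, Megiddo, and von Stengel (1996). A *history* $h=(b_1,m_1,\dots,m_{k-1},b_k)$ of length $k\le K$ lists the symbols an agent has received and sent. Fix a strategy and feed it $b_1,\dots,b_k$.

- Let $q(h,m)$ be the probability that it replies $m_1,\dots,m_{k-1},m$.
- Let $r(h)$ be the expectation of its payoff during visit $k$, counted only when its earlier replies are $m_1,\dots,m_{k-1}$.

Both are discounted by the agent's own time. Idling for a step is equivalent to cancelling with probability $1-\gamma$.

The dimension of $(q,r)$ depends only on $K$. The set $\mathcal X_i$ of pairs available to agent $i$ is a projection of the occupation-measure polytope of an MDP on (history, state) pairs. For fixed $K$ we can therefore solve linear programs over $\mathcal X_i$, and recover a strategy from a solution, in polynomial time.

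An *environment* is a vector $e\ge0$, indexed by histories, such that
$$\sum_b e(b)\le1\qquad\text{and}\qquad\sum_b e(h,m,b)\le e(h)\quad\text{for all }h,m.$$
The center can play any environment against a single agent. After $(h,m)$ it sends $b$ with probability $e(h,m,b)/e(h)$, and otherwise ends the process. The agent then earns $\langle e,r\rangle\le g_i$. The *exposure* of a strategy is its worst expected loss, $\max_e(-\langle e,r\rangle)$. The exposure of a profile is the sum over the agents.

In the relay, the other agents induce an environment $e_i(q_{-i})$ for agent $i$, which includes the discounting due to their time. Welfare is
$$W=\sum_i\langle e_i(q_{-i}),r_i\rangle .$$
Each entry of $e_i$ is affine in each $q_j$, with coefficients in $[0,1]$.

Two consecutive agents act as one *merged* agent who receives their total payoff. Writing the received and sent symbols as vectors $\mathbf b,\mathbf m\in[K]^k$ and $\mathbf m'\in[K]^{k-1}$, the merged pair is
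$$q(\mathbf b,\mathbf m)=\sum_{\mathbf t\in[K]^k}q_1(\mathbf b,\mathbf t)\,q_2(\mathbf t,\mathbf m),$$
$$r(\mathbf b,\mathbf m')=\sum_{\mathbf t\in[K]^{k-1}}r_1(\mathbf b,\mathbf t)\,q_2(\mathbf t,\mathbf m')+\sum_{\mathbf t\in[K]^k}q_1(\mathbf b,\mathbf t)\,r_2(\mathbf t,\mathbf m'),$$
where $q_2=1$ on empty vectors.

### Background: Bernoulli factories

**Fact 1** (Huber 2016, Theorem 1). *Let $C>1$. Given a coin of unknown bias $p$ with $Cp\le1/2$, one can flip a coin of bias exactly $Cp$ using at most $19C$ flips in expectation.*

## Results: Bounded Communication

We first bound the total amount of deliberation worth considering (Lemma 1), then the number of steps per agent (Lemma 2), and then the size of payoffs (Lemma 3). After that, a bounded expected number of agents become significant and can be tracked on the baton (Lemmas 4 and 5). Finally we show that the findings of all other agents can remain private (Lemma 6).

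Assume $G>0$, since otherwise cancelling is optimal, and scale so that $G=1$. Let $0<\varepsilon\le1/2$.

### Tree instances

In a *tree instance* each agent has a finite rooted tree. Advancing an internal node $u$ yields a reward $a(u)$ and leads to a random child $u'$. Every node has a value $v(u)\ge0$. Some leaves are *fatal*: they have value zero, and reaching one ends the whole process. There is no discounting.

Let $f(u)$ be the probability that $u'$ is fatal, and put $a=f=0$ at leaves. We draw each agent's root-to-leaf path $\omega_i$ in advance and write $P(u)$ for the probability that it contains $u$. Sums over $u$ range over all the trees.

Discounting is equivalent to making every step fatal with probability $1-\gamma$. So unrolling the chains to a large finite depth gives a tree instance with $a=-c$. In it, a truncation of $\pi^*$ has welfare at least $\mathrm{OPT}-\varepsilon$, value at most 1 and cost at most 1.

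The *solo value* is $g(u)=\max\{v(u),\,a(u)+\mathbb E g(u')\}$, with $g=v$ at leaves. A *solo run* follows a rule that attains it. We use two observations throughout.

**Dropping.** Once an agent is at $u$, its expected future contribution under any policy is at most $g(u)$, even given the other paths. A policy can *drop* the agent there. It simulates the agent's future, and cancels if the simulation is fatal or receives the item. Nobody else's contribution changes, so the loss is at most $g(u)$.

**Optional stopping.** If $a=-c\le0$, then $g$ minus cumulative cost is a supermartingale along each path. Hence for any stopping rule,
$$\mathbb E\,g(\text{stopped node})\le g(\text{root})+\mathbb E[\text{cost up to that node}].\tag{1}$$
This applies to an agent's position at any stopping time of a policy, also conditionally on the other agents' paths.

Call $\mathcal I'$ an *$\varepsilon$-reduction* of $\mathcal I$ if both of the following hold:

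- $\mathrm{OPT}(\mathcal I')\ge\mathrm{OPT}(\mathcal I)-\varepsilon$;
- every $K$-relay profile for $\mathcal I'$ yields one for $\mathcal I$ whose welfare is at most $\varepsilon$ lower.

### Bounding the instance

**Lemma 1.** *There are $\Lambda=\Lambda(\varepsilon)\ge1$, a number $y\ge0$, and a tree instance $\mathcal I_1$ with $a=-c\le0$, $v=g$ and root values at most 1, such that*
$$\sum_i g(\mathrm{root}_i)+\sum_uP(u)\,(c(u)+f(u))\le\Lambda\tag{2}$$
*and $y+\mathrm{OPT}(\mathcal I_1)\ge\mathrm{OPT}-4\varepsilon$. Every $K$-relay profile for $\mathcal I_1$ with welfare $w$ yields a $(K+1)$-relay profile for the original instance with welfare at least $y+w$ and exposure at most $\Lambda$.*

*Proof.* We first set aside a reserve of agents. For $y\ge0$, let $\mathcal I^y$ be the unrolled instance with values $(v-y)^+$ and costs $c+yf$. Let $g_i^y\le1$ be the solo value of agent $i$'s root there. It is continuous in $y$ and vanishes for large $y$.

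Let the agents of a set $S$ make their $\mathcal I^y$ solo runs in turn, each taking the item if it stops with $v\ge y$. If agent $i$ is reached, it ends the process with some probability $p_i$ and earns $g_i^y+yp_i$ in the original instance. With $\sigma=\prod_{S}(1-p_i)$, the total is at least
$$\sigma\sum_{S}g_i^y+(1-\sigma)y\ \ge\ \min\Big\{y,\sum_Sg_i^y\Big\}.\tag{3}$$

Put $L=3/\varepsilon$. If $\sum_ig_i^0\le L$, take $y=0$ and an empty reserve. Otherwise choose $y$ with $\sum_ig_i^y=L$. Then $y\le1$, by (3) and $\mathrm{OPT}\le1$. Greedily form at least $1/\varepsilon$ disjoint groups, each with $\sum g_i^y\ge1$. The *reserve* is a group that receives value at most $\varepsilon$ under the truncated optimal policy. By (3), the reserve can earn $y$ on its own.

Drop the reserve from that policy and call the result $\pi$. From now on work in $\mathcal I^y$ without the reserve, writing $c$ and $g$ for its costs and solo values. Allocation and fatality are disjoint events, so $\pi$ has welfare at least $\mathrm{OPT}-2\varepsilon-y$ there. The expected sum of $c+f$ over its steps is at most 3.

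Next we remove rarely used steps. Let $\rho(u)$ be the probability that $\pi$ advances $u$, given that $u$ is on its agent's path. It is nonincreasing along paths. Put
$$A_k=\sum_{u:\,\rho(u)\ge2^{-k}}P(u)(c(u)+f(u)).$$
Then $\sum_k2^{-k}A_k\le2\sum_uP(u)\rho(u)(c(u)+f(u))\le6$. So some $k$, bounded in terms of $\varepsilon$, satisfies both $2^{-k}L\le\varepsilon$ and $2^{-k}A_k\le\varepsilon$.

On each path, make the first internal node with $\rho<2^{-k}$ a leaf. Drop an agent when $\pi$ would advance one of these new leaves. By (1), the loss is at most
$$\sum_{\text{new leaves}}P(u)\rho(u)g(u)\le2^{-k}(L+A_k)\le2\varepsilon.$$
Give every remaining node the value $g(u)$, computed before pruning. This defines $\mathcal I_1$. The left side of (2) is at most $L+2^k\varepsilon$, which is bounded in terms of $\varepsilon$.

Given a profile for $\mathcal I_1$, replace taking the item by a solo run. If the sale would be cancelled, or that run stops with $v<y$, let a special symbol circulate until lap $K+1$, when the reserve acts. The welfare is at least $y+w$. Each solo run lies within one visit and has nonnegative expected payoff. All other costs are paid inside the trees of $\mathcal I_1$, so (2) bounds the exposure. □

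The next lemma uses the fact that an agent has only one way to continue. Deliberating slightly ahead of a policy therefore never takes the agent off the path that the policy would have followed.

**Lemma 2.** *$\mathcal I_1$ has an $\varepsilon$-reduction $\mathcal I_2$ of depth at most $D=D(\varepsilon)$, with the same root values, that still satisfies $a=-c\le0$, $v=g$ and (2).*

*Proof.* Let $\pi$ be optimal for $\mathcal I_1$, and let $Y_{-i}$ be the value it collects from agents other than $i$. For an internal node $u$ of agent $i$, put
$$t(u)=\mathbb E\big[(1+Y_{-i})\,\mathbf 1\{\pi\text{ does not advance }u\}\ \big|\ u\in\omega_i\big].$$
A run that does not advance $u$ is unaffected by the path below $u$. Hence $t$ is nondecreasing along paths. By (1) and (2), $t\le1+\Lambda$.

Let $\beta=\varepsilon/(2\Lambda)$. Cut the paths into *blocks* of internal nodes on which $\lfloor t/\beta\rfloor$ is constant. Contract each block to a single step, whose cost is the expected cost of running from the block's first node until it exits. This gives $\mathcal I_2$, of depth at most $1+(1+\Lambda)/\beta$. The listed properties are preserved, and profiles transfer back without loss.

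Imitate $\pi$ in $\mathcal I_2$ by running a whole block whenever $\pi$ advances its first node. Call $u$ an *overshoot* if $\pi$ advances the first node $u_0$ of its block but never advances $u$. Then
$$\mathbb E\big[(1+Y_{-i})\mathbf 1\{u\text{ is an overshoot}\}\mid u\in\omega_i\big]=t(u)-t(u_0)<\beta.$$
Given the run of $\pi$, the overshoots of different agents are independent. They cause three losses.

- Extra costs total at most $\beta\sum_uP(u)c(u)$.
- Fatal overshoots by agents other than the winner destroy value at most $\beta\sum_uP(u)f(u)$.
- The winner's overshoots lower its expected value by at most $\beta\sum_uP(u)d(u)$, where $d(u)=g(u)+c(u)-\mathbb Eg(u')\ge0$.

The sum $\sum_uP(u)d(u)$ telescopes and is at most $\Lambda$. So the total loss is at most $2\beta\Lambda=\varepsilon$. □

**Lemma 3.** *Let $H=\Lambda^2/\varepsilon$. Then $\mathcal I_2$ has an $\varepsilon$-reduction $\mathcal I_3$ of depth at most $D$, with $v=g\le H$, $|a|\le H$ and*
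$$\sum_uP(u)\big(g(u)+|a(u)|+\mathbf 1\{u\text{ fatal}\}\big)\le(D+4)\Lambda.\tag{4}$$

*Proof.* Call a node *high* if it is the first on its path with $g>H$. No root is high. Make high nodes leaves of value zero, and pay out their old value on arrival by setting
$$a(u)=-c(u)+\mathbb E[g(u');\ u'\text{ high}].$$
By dropping, the optimum does not decrease. Elsewhere $g$ is still the solo value, so $a\le H$. A step with $a<-H$ has negative expected contribution whatever follows it, so we delete such steps.

By (1) and (2), the terms $P(u)g(u)$ sum to at most $\Lambda$ at each depth, and the payouts total at most $\Lambda$. This gives (4).

To transfer a profile back, let the first agent to reach a high node take the item. If this is agent $i$, the forgone continuation is worth at most $\sum_{j\ne i}g(\text{current node of }j)$. Given $\omega_i$, this sum has expectation at most $\Lambda$, by (1). Also $\sum_i\Pr[\omega_i\text{ has a high node}]\le\Lambda/H$. The loss is thus at most $\Lambda^2/H=\varepsilon$. □

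### Separating the scales

In $\mathcal I_3$, let $M(u)$ be the expected sum of $g+|a|+\mathbf 1\{\text{fatal}\}$ over the path from $u$ onward, including $u$. Then $M(u)\ge\mathbb EM(u')$, and by (4),
$$\sum_uP(u)M(u)\le\Lambda':=(D+1)(D+4)\Lambda.$$
Fix a sequence $1/2=\delta_0>\delta_1>\cdots$. Among its first $\lceil\Lambda'/\varepsilon\rceil$ intervals there is one, $(\delta',\delta]=(\delta_{k+1},\delta_k]$, with
$$\sum_{u:\,M(u)\in(\delta',\delta]}P(u)M(u)\le\varepsilon.$$

For the rest of this section, a *constant* depends only on $\varepsilon$ and $\delta$. The symbol $o(1)$ denotes a bound, uniform over instances, that tends to zero as $\delta'\to0$ with $\varepsilon$ and $\delta$ fixed. We define the sequence recursively, taking each $\delta_{k+1}$ small enough for the arguments below and so that their $o(1)$ losses total at most $\varepsilon$. Since $k$ is bounded, every constant is bounded in terms of $\varepsilon$.

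A node is *light* if it and all its ancestors have $M\le\delta'$. Consider the first node on a path that is not light. If it has $M\le\delta$, turn it into a leaf and count it as light. Otherwise call it an *entry*. Set all light values to zero. These changes lose at most $\varepsilon+\delta'$.

The expected number of entries on the $n$ paths is at most $\Lambda'/\delta$. A light node has $|a|\le\delta'$, and its child is an entry with probability at most $\delta'/\delta$. Fatal leaves are never light.

Fix a precision $\xi>0$. Working upward from the leaves, give each node at or below an entry a *class*. The class records:

- the node's depth, and whether it is internal, fatal or an ordinary leaf;
- its reward and value, rounded toward zero to multiples of $\xi$;
- the distribution of its child's class, rounded to a fixed finite $\xi$-net in total variation.

Each class is itself a tree process. Add two further classes $+$ and $-$, and call the resulting finite set $\Theta$. Its size depends only on $D$, $H$ and $\xi$.

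For a light internal node $u$, define a *rate* vector $z(u)\in\mathbb R_+^\Theta$. Put $z_\pm(u)=\max\{\pm a(u),0\}$, and let every other $z_\theta(u)$ be the probability that $u'$ is an entry of class $\theta$. Then
$$\|z(u)\|_1\le\bar z:=\delta'+\delta'/\delta=o(1).$$

In the **token game**, each agent has only its light tree, with transitions conditioned on staying light. Advancing $u$ has no direct reward. Instead it independently emits $\mathrm{Poisson}(z_\theta(u))$ *tokens* of each class $\theta$. If one step emits several tokens, the game ends with no further payoff. A single token has the following effect.

- A $\pm$ token pays $\pm1$.
- A fatal token ends the game.
- Any other token goes on a *board*, where it can be advanced or allocated according to its class.

Roots that are entries start on the board. In a relay, each agent controls its own tokens.

Let $Z$ be the total rate on all light paths. Let $N$ be the number of tokens, including initial ones, if all light paths are run to their ends. For small $\delta'$,
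$$\mathbb EZ\le(1-\bar z)^{-D}(\Lambda'+\Lambda'/\delta)\le4\Lambda'/\delta.$$
The agents contribute independently to $Z$, each at most $D\bar z\le1$. So $\mathbb EN^2$ is bounded by a constant that does not depend on $\xi$.

**Lemma 4.** *For a suitable constant $\xi$, the token game is a $(2\varepsilon+o(1))$-reduction of $\mathcal I_3$.*

*Proof.* In the modified $\mathcal I_3$, replace each light reward $a(u)$ by $\mathrm{Poisson}(|a(u)|)$ unit payments of the same sign. This changes no expected payoff.

Couple each agent with its token-game counterpart one step at a time. At a light node $u$, the payments and entry can be matched with the emitted tokens, and the light children matched when there is no entry, except with probability $O(\|z(u)\|_1^2)$. Below an entry, the classes can be matched except with probability $\xi$ per step. After an entry, the counterpart's light path continues by simulation.

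Declare failure if a match fails or if some agent's complete light path emits two tokens. Failure has probability at most $O(D\bar z)\,\mathbb EZ+D\xi\,\mathbb EN$.

Because the coupling proceeds step by step, an agent can generate either process online from the other using private coins. Policies and relay profiles therefore transfer in both directions. Without failure, the two payoffs differ by at most $(D+1)\xi N$. In all cases, each payoff is bounded in absolute value by $(D+1)H$ times a count of tokens, or of entries and payments. Both counts have second moments bounded independently of $\xi$. By Cauchy–Schwarz, a small constant $\xi$ makes the expected difference at most $\varepsilon+o(1)$. □

### Keeping the light findings private

The **round game** restricts the token game to $R$ rounds. In each round the controller advances light nodes adaptively, seeing their transitions but not their emissions. The classes of the round's tokens are then revealed. If there are two or more, the game ends with a fine of 2. Otherwise the token, if any, takes effect. The controller then makes one *board move*: it advances a token, allocates to a token, cancels, or passes.

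**Lemma 5.** *For a suitable constant $R$, the optimum of the round game is at least that of the token game minus $\varepsilon$.*

*Proof.* Fix a small constant $\zeta$, and take $\delta'$ so small that $\bar z\le\zeta$. We simulate an optimal token-game policy.

In each round, run that policy forward as though no new step emitted anything, reusing the outcomes of steps already taken. End the round when the policy requests a board move or when the new steps have total rate at least $\zeta$. If no token appears, make the requested move, if any. If one token appears, sample the responsible step from its conditional distribution and rewind the simulation to just after that step. Store the later steps of the round, which emitted nothing, for reuse.

This reproduces the policy's payoff unless some round emits two tokens or the rounds run out. Each round has total rate at most $2\zeta$, so the first event has probability at most $\zeta\,\mathbb EZ$.

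Every round has a token, a requested move, or rate at least $\zeta$. So at most $(D+1)N+1+Z/\zeta$ rounds are needed, and Markov's inequality makes the second event unlikely for large $R$. Payoffs are bounded in absolute value by $(D+1)HN+2$, and Cauchy–Schwarz completes the proof. □

A *public history* $p$ lists the revealed tokens, the board moves and their outcomes in the rounds so far. The public histories that can precede a round form a tree $\mathcal P$ of constant size.

A *local rule* tells one agent whether to advance, given only $p$ and its own light node. Agents may randomize independently over local rules. A *board rule* $\kappa$ selects the board move from $p$ and the round's revealed token.

**Lemma 6.** *Some profile of local rules, together with a board rule, comes within $\varepsilon+o(1)$ of the optimum of the round game.*

*Proof.* For $x\in\mathbb R_+^{\mathcal P\times\Theta}$, let $\Phi(x,\kappa)$ be the expected payoff when the round after $p$ emits independent $\mathrm{Poisson}(x_{p,\theta})$ tokens and board moves follow $\kappa$. It is a polynomial in the quantities $e^{-\|x_p\|_1}$ and $x_{p,\theta}e^{-\|x_p\|_1}$, with bounded degree and coefficients. It is therefore $C$-Lipschitz in the $\ell_1$ norm for a constant $C$.

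Fix a deterministic policy and the light paths $\omega$. Let $J_p$ be the set of light nodes advanced in the round after $p$. Take $J_p$ to be empty if $p$ conflicts with the policy's own moves. Put $X_p=\sum_{u\in J_p}z(u)$. Given $\omega$, the policy's moves form a board rule $\kappa_\omega$, and its expected payoff is $\Phi(X,\kappa_\omega)$.

Let $Q$ be the set of vectors $\mathbb EX$ produced by profiles of randomized local rules. It is a sum of one polytope per agent, hence convex and compact. We claim that every deterministic policy, however adaptive, satisfies
$$\mathbb E\,\mathrm{dist}_1(X,Q)\le\varepsilon/C+o(1).\tag{5}$$

Fix $\lambda\in[-1,1]^{\mathcal P\times\Theta}$ and define
$$U(p,u)=\max\Big\{\sum_{p'\text{ child of }p}U(p',u),\ \ \langle\lambda_p,z(u)\rangle+\mathbb E\,U(p,u')\Big\},$$
omitting the second option when $u$ is a leaf. This is the dynamic program for one agent's best local rule in direction $\lambda$. Hence $\max_{x\in Q}\langle\lambda,x\rangle$ is the sum of $U(\varnothing,u)$ over the light roots $u$.

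Bound $U$ from below by the second option at each step the policy takes, and by the first option at the end of each round. Summing over the agents and over all $p\in\mathcal P$ gives, for every $\omega$,
$$\langle\lambda,X\rangle-\max_{x\in Q}\langle\lambda,x\rangle\ \le\ \sum_{p\in\mathcal P}\ \sum_{u\in J_p}\big(U(p,u')-\mathbb E[U(p,u')\mid u]\big).\tag{6}$$

Fix $p$ and feed the policy the chance outcomes recorded in $p$. It then reads $\omega$ one step at a time, so the inner sum in (6) is a martingale.

Let $m(u)\le D\bar z$ be the expected total rate from $u$ onward. Then $|U(p,u)|\le|\mathcal P|\,m(u)$. The expected sum of $m$ over all nodes on the light paths is at most $D\,\mathbb EZ$. So the martingale has variance at most $|\mathcal P|^2D^2\bar z\,\mathbb EZ=o(1)$.

By duality, $\mathrm{dist}_1(X,Q)$ is the maximum over $\lambda$ of the left side of (6). Restricting $\lambda$ to a finite grid of mesh $\nu$ changes its expectation by at most $2\nu|\mathcal P|\,\mathbb EZ$. Choosing a small constant $\nu$ and summing the martingale bounds over the grid proves (5).

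Apply (5) to an optimal deterministic policy. The optimum is then at most $\Phi(x,\kappa)+\varepsilon+o(1)$ for some $x\in Q$ and some $\kappa$. Take local rules whose rate vector $X'$ has mean $x$. Each coordinate of $X'$ is a sum of independent terms in $[0,D\bar z]$, so its variance is at most $D\bar z\,\mathbb EZ=o(1)$. These rules earn $\mathbb E\Phi(X',\kappa)\ge\Phi(x,\kappa)-o(1)$. □

**Theorem 1.** *Given Assumption 1, for every $\varepsilon>0$ there is $K=K(\varepsilon)$ such that every instance has a $K$-relay profile with welfare at least $\mathrm{OPT}-\varepsilon G$ and exposure at most $KG$.*

*Proof.* Implement the rules of Lemma 6 in the token game with two laps per round. The baton carries the public history and the current round's token, if any. Tokens are named by order of appearance, so a constant number of symbols suffices.

In the first lap, each agent follows its local rule and cancels if it produces the round's second token. In the second lap, $\kappa$'s move is made, by the token's owner if it concerns a token, and the outcome is recorded. A round with several tokens costs this relay at most 2, so the relay earns at least the round-game payoff.

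Lemmas 1–6 now give a profile for the original instance with total loss $O(\varepsilon)$ and exposure at most $\Lambda$. Rescale $\varepsilon$ and take $K\ge\Lambda$. □

For instances in which $G$ is much larger than $\mathrm{OPT}$, we record that relays also achieve the known constant factor. The argument is the usual correlation-gap one (Yan 2011; Chawla, Christou, & Dang 2025).

**Lemma 7.** *If $K\ge\varepsilon^{-2}+2$, some $K$-relay profile has exposure zero and welfare at least $(1-1/e-2\varepsilon)\mathrm{OPT}$.*

*Proof.* Treat discounting as fatality. Within a single visit, let agent $i$ run $\pi^*$ against private simulations of the others. It ends the process with some probability $p_i$, earns $u_i$ in expectation, and otherwise passes. Then $\sum p_i\le1$ and $\sum u_i=\mathrm{OPT}$. Also $u_i\ge0$, since otherwise dropping $i$ would improve $\pi^*$. Agents with $u_i=0$ simply pass.

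Agents with $u_i/p_i\ge\mathrm{OPT}/\varepsilon$ act in the first lap. Their $p_i$ sum to at most $\varepsilon$, so each earns at least $(1-\varepsilon)u_i$.

For the rest, round $u_i/p_i$ down to a multiple $t_i$ of $\varepsilon\,\mathrm{OPT}$, and assign laps in decreasing order of $t_i$. These agents earn at least
$$(1-\varepsilon)\int_0^\infty\Big(1-\prod_{i:\,t_i>s}(1-p_i)\Big)ds\ \ge\ (1-\varepsilon)(1-1/e)\sum_ip_it_i.$$
The rounding loses at most $\varepsilon\,\mathrm{OPT}$ in total. Each agent acts once, with nonnegative expected payoff, so its exposure is zero. □

## Results: Computing a Relay

We return to the original chains and to the sequence form. Fix a rational $\varepsilon\le1/2$ and an integer $K$ large enough for Theorem 1 and Lemma 7. Here "poly" means polynomial in $n$ for this fixed $\varepsilon$. Put
$$B=\sum_ig_i,\qquad B_i=B-g_i,\qquad\alpha=\frac{\varepsilon}{13Kn^3},\qquad\mu=(4K)^{-K-1}.$$
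Every policy has welfare at most $B$, and $B\le n\,\mathrm{OPT}$.

A *plan* $x_i=(q_i,r_i,o_i)$ is of one of two kinds. If $o_i=0$, the agent is *in* and $(q_i,r_i)\in\mathcal X_i$. If $o_i=1$, the agent is *out*: $r_i=0$, and $q_i$ passes the baton unchanged.

We optimize a perturbed objective, which the auction will also use. Let $\lambda$ have one entry in $[0,1]$ for each coordinate of each $q_i$ and $r_i$, and let $d$ be the dimension of $q_i$. For $h$ of length $k$, define
$$e_i^\circ(h)=(4K)^{-k}(1+\lambda_{i,h}).$$
Every vector within $\mu$ of $e_i^\circ$ in the sup norm is an environment. Define also
$$s_i(x_i)=\frac\alpha d\sum_{h,m}\lambda_{i,h,m}\,q_i(h,m)+10n\alpha\,o_i\ \in[0,11n\alpha],$$
$$F(x)=W(x)+\alpha\sum_i\langle e_i^\circ,r_i\rangle+\sum_iB_i\,s_i(x_i).$$
The last sum lies in $[0,11n^2\alpha B]$.

Let $F^*\ge0$ be the maximum of $F$. By Theorem 1 and Lemma 7, including their exposure bounds,
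$$F^*\ge\max\{\mathrm{OPT}-2\varepsilon G,\ (1-1/e-2\varepsilon)\mathrm{OPT}\}.\tag{7}$$
Given $0<\eta\le\alpha$, call $x$ *near-optimal* if $F(x)\ge F^*-\eta B$. Call agent $i$ *dominant* if $B>0$ and $B_i\le\alpha B$.

**Lemma 8.** *Let $x$ be near-optimal. (a) Every $\|r_i\|_\infty$ is at most $5B/(\alpha\mu)$. (b) If agent $i$ is dominant, all other agents are out.*

*Proof.* (a) We have $F(x)\ge-B$, and the terms of $F$ other than $\alpha\langle e_i^\circ,r_i\rangle$ total at most $3B$. So $\langle e_i^\circ,r_i\rangle\ge-4B/\alpha$. Changing coordinate $h$ of $e_i^\circ$ by $\pm\mu$ leaves an environment, in which the agent earns at most $g_i$. Hence $\mu|r_i(h)|\le g_i+4B/\alpha$.

(b) Let $S=10n\alpha\sum_{j\ne i}B_j$. If $i$ makes a solo run on its first visit and everyone else is out, then $F\ge(1-\alpha)B+S$. If some $j\ne i$ is in, then
$$F\le B+(n+1)\alpha B+S-10n\alpha(B_j-B_i).$$
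Since $B_j-B_i\ge(1-2\alpha)B\ge0.8B$, the second bound is lower than the first by at least $5\alpha B>\eta B$. □

**Lemma 9.** *From $\lambda$, $\eta$ and the types of the agents other than $i$, one can compute a list $\mathcal M_i$ of plan profiles $x_{-i}$ with the following property. For every type of agent $i$, some $(x_i,x_{-i})$ with $x_{-i}\in\mathcal M_i$ is near-optimal. The running time is polynomial in the input length and $1/\eta$.*

*Proof.* If $B_i=0$, list only the profile in which everyone is out. This suffices by Lemma 8(b), or trivially if $B=0$.

Otherwise, let $x^*$ maximize $F$. Whatever the type of $i$, Lemma 8 gives
$$\|r_j^*\|_\infty\le5B_i/(\alpha^2\mu)\qquad\text{for all }j\ne i,$$
by part (b) if $i$ is dominant and by part (a) if not. So $(q_j^*,r_j^*/B_i)$ lies in a known box of constant dimension and polynomial side. Divide this box into cells of side $\eta'$. By linear programming, choose one plan of agent $j$ from each cell that contains one. Add the plan of being out.

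Now process agents $1,\dots,i-1$ in order, extending each stored partial profile by each chosen plan. The *summary* of a partial profile consists of its merged pair $(q,r/B_i)$ and the two numbers
$$\sum_js_j,\qquad\frac1{B_i}\sum_j\big(\alpha\langle e_j^\circ,r_j\rangle+(B_j-g_i)s_j\big).$$
The summary does not involve agent $i$'s type, and $F$ depends on the partial profile only through it. It has constant dimension and polynomially bounded entries. After each agent, keep one partial profile per cell of side $\eta'$ in the space of summaries. Do the same for agents $i+1,\dots,n$, and let $\mathcal M_i$ contain all pairs from the two final lists.

At most $2n$ replacements turn $x_{-i}^*$ into a member of $\mathcal M_i$. Each moves one plan or one summary within its cell. All the $r_j$, including $r_i^*$, are bounded by $\mathrm{poly}\cdot B$, so each replacement changes $F$ by at most $\mathrm{poly}\cdot\eta'B$. Take $\eta'=\eta/\mathrm{poly}$. □

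**Theorem 2.** *Given Assumption 1, for every fixed $\varepsilon>0$ a deterministic polynomial-time algorithm computes a relay profile with welfare at least*
$$\max\{\mathrm{OPT}-\varepsilon G,\ (1-1/e-\varepsilon)\mathrm{OPT}\}.$$

*Proof.* Take $\lambda=0$ and $\eta=\alpha$. For each member of $\mathcal M_1$, optimize $x_1$ by linear programming, and keep the profile with the largest $F$. Its welfare is at least $F^*-13n^2\alpha B\ge F^*-\varepsilon\,\mathrm{OPT}$. Apply (7) and rescale $\varepsilon$. □

## Results: Exact Incentives

Types are now private, and utilities are quasilinear with discount factor $\gamma$. An agent may misreport its type, deliberate more or less than it is asked to, and send any symbols it likes. The center observes neither deliberation nor its results.

**Assumption 2 (Privacy).** *During the auction an agent observes only its own process and what the center sends it. In particular, it cannot tell how much time the other agents have used.*

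An agent may know all the types. For $\gamma=1$ and chains of publicly bounded depth, the center can hide elapsed time by giving every visit a slot of fixed length. For $\gamma<1$, the condition on time is a real restriction.

A mechanism is *truthful* if, for every type profile, reporting honestly and following the recommended strategy is a best response when the others do the same. This is ex post Nash equilibrium with respect to types. It is weaker than the within-period notion of Cavallo and Parkes, which also allows agents to know each other's current states.

The idea is to treat $\mathcal M_i$ as a menu, which agent $i$'s report cannot affect, and to give each agent exactly the entry it likes best. Random perturbation makes the agents' choices almost always nearly agree. The center makes up the remaining differences in rare sessions with a single agent, which that agent cannot distinguish from the relay.

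Draw the entries of $\lambda$ independently and uniformly from $\{\Delta,2\Delta,\dots,1\}$, where $1/\Delta$ is an integer, and set $\eta=\Delta^2$. Fix $\lambda$ and an entry $x_{-i}\in\mathcal M_i$. As a function of agent $i$'s plan and solo value,
$$F=\langle\bar e_i,r_i\rangle+w_i\,g_i+\underbrace{(1-o_i)\langle p_i,q_i\rangle+t_i(o_i)}_{\text{transfer part}},\tag{8}$$
where
$$\bar e_i=e_i(q_{-i})+\alpha e_i^\circ>0,\qquad w_i=\sum_{j\ne i}s_j\le11n^2\alpha.$$
The coefficients $p_i$ and $t_i(\cdot)$ collect the remaining terms. All the coefficients in (8) depend only on $\lambda$, the entry and the other agents' reports.

Let $T_i$ be the largest transfer part over all entries and all plans of a *null agent*, whose values and costs are zero. It too is independent of $i$'s report.

Using $i$'s report, choose a plan $\hat x_i$ and an entry $x_{-i}^i\in\mathcal M_i$ that jointly maximize $F$. Break ties deterministically, in favor of being out. From now on $\bar e_i,w_i,p_i,t_i$ refer to this entry. Call $\lambda$ *consistent* if every agent $i$ who is in satisfies
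$$\|e_i(q_{-i}^i)-e_i(\hat q_{-i})\|_\infty\le\alpha\mu .$$
In words, the environment it selected is close to the one the others will produce. Let $\phi$ be the probability that $\lambda$ is inconsistent.

**Lemma 10.** *There is $\Delta=1/\mathrm{poly}$, depending only on $n$ and $\varepsilon$, such that for every report profile*
$$\phi\le\alpha/4\qquad\text{and}\qquad\mathbb E\sum_i\langle\bar e_i,\hat r_i\rangle\ge\mathbb EF^*-12n^2\alpha B.$$

*Proof.* Each profile $(\hat x_i,x_{-i}^i)$ is near-optimal by Lemma 9. If $B=0$, everyone chooses to be out and both claims hold.

Suppose agent $i$ is dominant. By Lemma 8(b), all other agents are out in both $\hat x_{-i}$ and $x_{-i}^i$. So $\phi=0$, and $\langle\bar e_i,\hat r_i\rangle\ge F^*-\eta B-11n^2\alpha B$.

Now suppose every $B_i>\alpha B$. Fix one coordinate $y(x)$ of some $q_i$ or $r_i/B$. Fix all entries of $\lambda$ except the entry $\ell$ that multiplies this coordinate. Then $F(x)=F_0(x)+\ell\,b\,y(x)$, with $b\ge B/\mathrm{poly}$.

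For real $\ell$, let $\psi(\ell)$ be the maximum of this expression over profiles that obey the bound of Lemma 8(a). The function $\psi$ is convex and equals $F^*$ on $[0,1]$. Its slopes are at most $bY$ in absolute value, where $Y=5/(\alpha\mu)$.

If $x$ is near-optimal at $\ell$, then
$$\psi(\ell\pm\Delta)\ge\psi(\ell)-\eta B\pm\Delta\,b\,y(x).$$
So the values of $y$ on near-optimal profiles lie in an interval of length
$$\frac{\psi(\ell+\Delta)-2\psi(\ell)+\psi(\ell-\Delta)+2\eta B}{b\,\Delta}.$$
Over the grid, the second differences telescope to at most $2bY\Delta$. The expected length is therefore at most $2Y\Delta+2\Delta B/b\le\mathrm{poly}\cdot\Delta$.

Let $\sigma$ be the sup-norm diameter of the near-optimal set in the coordinates $(q,r/B)$. Summing over coordinates gives $\mathbb E\sigma\le\mathrm{poly}\cdot\Delta$.

Each $q_j^i$ is within $\sigma$ of $\hat q_j$. Hence the two environments in the definition of consistency differ by at most $\mathrm{poly}\cdot\sigma$, and Markov's inequality gives $\phi\le\mathrm{poly}\cdot\Delta$.

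Similarly, for a maximizer $x^*$, each $\langle\bar e_i,\hat r_i\rangle$ is within $\mathrm{poly}\cdot\sigma B$ of $\langle e_i(q_{-i}^*)+\alpha e_i^\circ,r_i^*\rangle$. The latter terms sum to at least $F^*-11n^2\alpha B$. A sufficiently small $\Delta=1/\mathrm{poly}$ gives both claims. □

Let $\chi=1/(1+13n^3\alpha)\ge1-\varepsilon$.

**Mechanism 1 (Relay auction).**

- *The agents report their types. The center draws a perturbation and pays each agent $i$ the amount $\chi\,(t_i(\hat o_i)-T_i)$, which may be negative. All later draws are independent of this one.*
- *The center secretly chooses at most one of the following branches.*
  1. ***Relay**, with probability $\chi$. Draw $\lambda$. If it is consistent, run the relay, with the center passing the baton for agents who are out.*
  2. ***Correction for $i$**, with probability $\chi\alpha$ for each $i$. Draw $\lambda$. If it is consistent and $i$ is in, play against $i$ alone the environment*
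  $$e_i^\circ+\big(e_i(q_{-i}^i)-e_i(\hat q_{-i})\big)/\alpha.$$
  3. ***Repair for $i$**, with probability $\chi\alpha$ for each $i$. Continue with probability exactly $(1+\alpha)\phi/\alpha$, and draw $\lambda$ conditioned on being inconsistent. If $i$ is in, play the environment $\bar e_i/(1+\alpha)$ against $i$ alone.*
  4. ***Gift to $i$**, with probability $11n^2\alpha\chi$ for each $i$. Draw $\lambda$. With probability $w_i/(11n^2\alpha)$, let $i$ deliberate freely and take the item.*
- *In branches 1–3, an agent's first baton is accompanied by $\lambda$, its payment schedule, and a recommended strategy realizing $\hat x_i$. The branch is not disclosed. Whenever the agent replies $m$ at history $h$, it is paid $p_i(h,m)/\bar e_i(h)$.*

**Theorem 3.** *Given Assumptions 1 and 2, for every fixed $\varepsilon>0$ there is a prior-free randomized auction that is exactly truthful and runs in expected polynomial time. For every type profile, in the truthful equilibrium, each agent has nonnegative expected utility, the center has nonnegative expected revenue, and expected welfare is at least*
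$$\max\{\mathrm{OPT}-\varepsilon G,\ (1-1/e-\varepsilon)\mathrm{OPT}\}.$$

*Proof.* We analyze Mechanism 1 and rescale $\varepsilon$ at the end.

*Feasibility and running time.* The branch probabilities sum to at most 1. The vector in branch 2 is within $\mu$ of $e_i^\circ$, so it is an environment. The vector in branch 3 is a convex combination of two environments.

For a given $\lambda$, all menus, choices and payments are computable in polynomial time, and so is consistency. This supplies a coin of bias $\phi$. By Lemma 10, $(1+\alpha)\phi/\alpha\le1/2$ for every report profile, so Fact 1 supplies the coin in branch 3. Rejection sampling of an inconsistent $\lambda$ takes $1/\phi$ expected trials and is needed with probability $O(\phi/\alpha)$. The expected running time is polynomial.

*Truthfulness.* Fix any report by agent $i$, and let the others be honest and obedient. Consider a value of $\lambda$ for which $i$ is in. The agent receives the same announcement in branches 1–3, so by Assumption 2 it uses the same strategy in all three. Its payoff is linear in the environment, so we may add up the environments, weighted by their probabilities. If $\lambda$ is consistent, the sum is
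$$\chi\Pr[\lambda]\Big(e_i(\hat q_{-i})+\alpha e_i^\circ+e_i(q_{-i}^i)-e_i(\hat q_{-i})\Big)=\chi\Pr[\lambda]\,\bar e_i .$$
If $\lambda$ is inconsistent, the sum is
$$\chi\alpha\cdot\frac{(1+\alpha)\phi}{\alpha}\cdot\frac{\Pr[\lambda]}{\phi}\cdot\frac{\bar e_i}{1+\alpha}=\chi\Pr[\lambda]\,\bar e_i .$$

Let $(q_i,r_i)$ describe what the agent actually does after this announcement. This pair belongs to its true set $\mathcal X_i$. The agent earns $\chi\Pr[\lambda]\langle\bar e_i,r_i\rangle$ directly. The discounted probability that it replies $m$ at $h$ is $\chi\Pr[\lambda]\,\bar e_i(h)q_i(h,m)$, so its reply payments total $\chi\Pr[\lambda]\langle p_i,q_i\rangle$. Gifts are worth at most $\chi\,\mathbb E[w_i]\,g_i$, with equality if it makes a solo run.

Adding the initial payment and using (8), its expected utility is at most
$$\chi\,\mathbb E_\lambda\big[F(x_i,x_{-i}^i)-T_i\big],\tag{9}$$
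where $x_i$ is its actual plan and $F$ is evaluated at its true type. Its report affects (9) only through the selected entry and the choice of being in or out. The menu and $T_i$ are unaffected. Honest reporting and obedience attain (9), and they maximize $F$ over all entries and plans for every $\lambda$. They are therefore a best response.

*Participation and revenue.* Any type can imitate a null agent by never deliberating and by cancelling instead of taking the item. So the maximum of (8) is at least $T_i$, and equilibrium utility is nonnegative.

Conversely, a null agent can reproduce any $q_i$ by private simulation, using cancellation to imitate discounting. So the transfer part never exceeds $T_i$, and the expected discounted payment to each agent is at most zero.

*Welfare.* Equilibrium welfare is $\chi\,\mathbb E\sum_i(\langle\bar e_i,\hat r_i\rangle+w_ig_i)$. By Lemma 10 this is at least $\chi(\mathbb EF^*-\varepsilon\,\mathrm{OPT})$. By (7) it is at least both $\mathrm{OPT}-4\varepsilon G$ and $(1-1/e-4\varepsilon)\mathrm{OPT}$. □

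## Conclusion

When deliberation can lower valuations, index policies fail and exact coordination is NP-hard. Nevertheless, a loss of only $\varepsilon G$ can be achieved with a constant number of short messages per agent and polynomial computation. Under the privacy assumption, it can be achieved in an exact equilibrium. Up to this loss, the results cover both directions that Cavallo and Parkes singled out: agents who learn their values, and agents who do not discount.

Our bound on $K(\varepsilon)$ comes from iterating tower functions, and it enters the exponent of the running time. The results therefore show what is possible in principle, and a practical auction would need a far smaller bound. We also leave open whether polynomial time suffices for $(1-\varepsilon)\mathrm{OPT}$ on every instance, whether incentives can be made exact for agents who see the clock or each other's states, and whether the auction extends to agents who deliberate about their rivals' values.

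## References

Bergemann, D., and Välimäki, J. 2010. The dynamic pivot mechanism. *Econometrica* 78(2).

Beyhaghi, H., and Cai, L. 2023. Pandora's problem with nonobligatory inspection: Optimal structure and a PTAS. In *STOC*.

Beyhaghi, H.; Han, T.; and Luqman, A. 2026. Multi-selection Pandora's problem with nonobligatory inspection: A PTAS and a structural separation. arXiv:2612.07825.

Bhalgat, A.; Goel, A.; and Khanna, S. 2011. Improved approximation results for stochastic knapsack problems. In *SODA*.

Blumrosen, L.; Nisan, N.; and Segal, I. 2007. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research* 28.

Bowers, R.; Lindgren, E.; and Waggoner, B. 2025. Combinatorial Markov search. arXiv:2502.08976.

Cavallo, R., and Parkes, D. C. 2008. Efficient metadeliberation auctions. In *AAAI*.

Chawla, S.; Christou, D.; and Dang, T. 2025. Commitment gap via correlation gap. arXiv:2508.20246.

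Chick, S. E., and Frazier, P. 2012. Sequential sampling with economics of selection procedures. *Management Science* 58(3).

Chick, S. E., and Gans, N. 2009. Economic analysis of simulation selection problems. *Management Science* 55(3).

Dobzinski, S., and Dughmi, S. 2009. On the power of randomization in algorithmic mechanism design. In *FOCS*.

Doval, L. 2018. Whether or not to open Pandora's box. *Journal of Economic Theory* 175.

Dughmi, S.; Hartline, J.; Kleinberg, R.; and Niazadeh, R. 2017. Bernoulli factories and black-box reductions in mechanism design. In *STOC*.

Dughmi, S., and Roughgarden, T. 2014. Black-box randomized reductions in algorithmic mechanism design. *SIAM Journal on Computing* 43(1).

Fu, H.; Li, J.; and Liu, D. 2023. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. In *STOC*.

Fu, H.; Li, J.; and Xu, P. 2018. A PTAS for a class of stochastic dynamic programs. In *ICALP*.

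Glazebrook, K. D. 1979. Stoppable families of alternative bandit processes. *Journal of Applied Probability* 16.

Hay, N.; Russell, S.; Tolpin, D.; and Shimony, S. E. 2012. Selecting computations: Theory and applications. In *UAI*.

Huber, M. 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25(4). arXiv:1308.1562.

Kleinberg, R.; Waggoner, B.; and Weyl, E. G. 2016. Descending price optimally coordinates search. In *EC*.

Koller, D.; Megiddo, N.; and von Stengel, B. 1996. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14(2).

Li, J., and Yuan, W. 2013. Stochastic combinatorial optimization via Poisson approximation. In *STOC*.

Mulmuley, K.; Vazirani, U. V.; and Vazirani, V. V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7(1).

Vöcking, B. 2012. A universally-truthful approximation scheme for multi-unit auctions. In *SODA*.

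Yan, Q. 2011. Mechanism design via correlation gap. In *SODA*.
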